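# Sharp escape rates for a proximal gradient method with double inertial steps when no common solution exists

Claude

*Autonomous unpublished manuscript*

## Abstract

The double inertial proximal gradient method of Mouktonglang, Chaiwino and Suparatulatorn seeks a minimizer of a convex function that is also fixed by a demicontractive mapping $T$. We study the method when the two solution sets are nonempty but lie at distance $\delta$ from each other. For convergent relaxation parameters, the iterates satisfy $\limsup\|s_n\|^2/n\le c_1\delta^2$, with an explicit constant that is attained in $\mathbb R^3$. If $T$ is a proximity operator, we find the best such constant that is independent of the Lipschitz constant of the gradient. It is positive in $\ell^2$ and zero in every finite dimension. In $\ell^2$, escape at rate $\sqrt n$ can occur with arbitrarily small constant steps and no inertia, even though $T$ is an affine projection and the iteration has a fixed point. For least squares terms, nonexpansive $T$, small constant steps, constant relaxation and no inertia, we show that the optimal rate of asymptotic regularity is $n^{-1/4}$.

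**Mathematics Subject Classification:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Proximal gradient method; Mann iteration; Inconsistent problem; Asymptotic regularity; Lower bound

## 1 Introduction

Models in signal and image recovery often combine two kinds of information. One is an objective built from data, such as the LASSO [1]. The other is a constraint or a second model, expressed as a fixed point equation. With noisy data, each part may be solvable although no point solves both. It is then important to know how an algorithm designed for common solutions behaves.

In what follows, $\mathcal H$ is a real Hilbert space. The first problem is

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous (l.s.c.) and convex. The second is

$$\text{find }x\in\mathcal H\text{ with }Tx=x.\tag{1.2}$$

Mouktonglang, Chaiwino and Suparatulatorn [2] combined two inertial steps, Tseng's corrected proximal gradient step [3], a Mann step [4], and an adaptive step size of the type in [5]. Their weak convergence theorem for demicontractive $T$ assumes that (1.1) and (1.2) have a common solution.

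For averaged mappings, much is known without such an assumption. Bauschke and Borwein [6] treated two projections, and Bauschke, Combettes and Reich [7] treated two resolvents. In 2003, Bauschke [8] proved the zero displacement conjecture: every finite composition of projections is asymptotically regular, meaning that differences of consecutive iterates tend to zero. This was extended to averaged mappings in [9, 10]. Kohlenbach [11] and Sipoş [12] obtained explicit rates, and Ryu [13] studied the directions in which nonexpansive orbits escape. These results do not cover the method of [2]. A demicontractive mapping need not be nonexpansive, and Gorbunov, Loizou and Gidel [14] showed that an extragradient step can expand distances even for a cocoercive operator.

This article determines how fast the iterates $s_n$ of [2] can escape when the two solution sets are at distance $\delta$. Let $\lambda$ be the parameter of the step size rule, and suppose that the relaxation parameters converge to $\eta$. Over all problems and admissible parameter sequences, the best constant in $\limsup\|s_n\|^2/n\le c\,\delta^2$ is as follows.

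| Mapping $T$ | Space | Best constant $c$ |
|---|---|---|
| $\mu$-demicontractive | $\dim\mathcal H\ge3$ | $\left(\frac{1-\lambda^2}{1+\lambda^2}+\frac{1-\mu-\eta}{\eta}\right)^{-1}$ |
| proximity operator | $\dim\mathcal H=\infty$ | $\frac{\lambda^2\eta^2}{1-\lambda^2(1-\eta)^2}$ |
| proximity operator | $\dim\mathcal H<\infty$ | $0$ |

For the first row we also find the exact dependence on $L$. In the examples for the second row, the iteration has a fixed point, yet another orbit is unbounded and not asymptotically regular. This cannot happen for a composition of averaged mappings, and we show that small steps do not prevent it. Finally, for compositions of averaged mappings that each have a fixed point, we obtain the optimal exponent in the rate problem of [11, 12].

## 2 Preliminaries

We write $\mathbf 1_1,\mathbf 1_2,\dots$ for the standard basis of $\ell^2$ and $F^*$ for the Fenchel conjugate of $F$. Standard facts of convex analysis are taken from [15]. For $x,y\in\mathcal H$ and $t\in\mathbb R$,

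$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1** A mapping $T:\mathcal H\to\mathcal H$ is

(i) *$\mu$-demicontractive*, where $0\le\mu<1$, if $Fix(T)\ne\emptyset$ and
$$\|Tx-z\|^2\le\|x-z\|^2+\mu\|x-Tx\|^2\qquad(x\in\mathcal H,\ z\in Fix(T));$$

(ii) *averaged with modulus $\kappa>0$* if
$$\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|(x-Tx)-(y-Ty)\|^2\qquad(x,y\in\mathcal H).$$

**Definition 2.2** A *jet* is a triple $(x,\phi,G)\in\mathcal H\times\mathbb R\times\mathcal H$. A family of jets is *$M$-admissible* if every ordered pair of its members satisfies

$$B(x,x'):=\phi-\phi'-\langle G',x-x'\rangle\ge\frac1{2M}\|G-G'\|^2.\tag{2.2}$$

**Lemma 2.3** ([16]; see [17] for finite families) *A family of jets is $M$-admissible if and only if there is a convex function $f_0$ on $\mathcal H$, with $M$-Lipschitz gradient, such that $f_0(x)=\phi$ and $\nabla f_0(x)=G$ for every member $(x,\phi,G)$.*

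The next two lemmas bound the growth of a squared norm step by step, as in Novikoff's analysis of the perceptron [18].

**Lemma 2.4** *If $\kappa>0$ and $\|x'-z\|^2\le\|x-z\|^2-\kappa\|x-x'\|^2$, then for every $m\in\mathcal H$,*
$$\|x'-m\|^2\le\|x-m\|^2+\|z-m\|^2/\kappa.$$

*Proof* We have $\|x'-m\|^2-\|x-m\|^2\le2\langle x'-x,z-m\rangle-\kappa\|x'-x\|^2$. Completing the square gives the result. □

**Lemma 2.5** *Let $w_n=s_n+\Lambda_n(s_n-s_{n-1})$, where $\Lambda_n\ge0$ and $\sum\Lambda_n<\infty$. Suppose that $c\ge0$, $m\in\mathcal H$, and $\|s_{n+1}-m\|^2\le\|w_n-m\|^2+c$ for all large $n$. Then $\limsup\|s_n\|^2/n\le c$.*

*Proof* Put $M_n=\max_{k\le n}\|s_k-m\|^2$. Eventually $M_{n+1}\le(1+2\Lambda_n)^2M_n+c$. Hence, for large $n_0$ and $n\ge n_0$,
$$M_n\le(M_{n_0}+cn)\prod_{k\ge n_0}(1+2\Lambda_k)^2.$$
Divide by $n$, let $n\to\infty$, and then let $n_0\to\infty$. □

## 3 Main results

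We work under the following conditions.

*Condition 1.* The function $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g$ is proper, l.s.c. and convex.

*Condition 2.* The mapping $T$ is $\mu$-demicontractive.

*Condition 3.* The set $\Omega:=\arg\min F$ is nonempty.

We normalize $\min F=0$ and put $\delta=\operatorname{dist}(\Omega,Fix(T))$.

---

**Algorithm 1** (from [2])

*Initialization:* Take $s_0,s_1\in\mathcal H$, $\lambda\in(0,1)$, $\tau_1>0$, and sequences $\eta_n\in(0,1)$, $\theta_n,\zeta_n,p_n\ge0$, $q_n\ge1$.

*Step 1.* Set
$$\begin{aligned}
z_n&=s_n+\theta_n(s_n-s_{n-1}),& w_n&=z_n+\zeta_n(z_n-s_{n-1}),\\
y_n&=\operatorname{prox}_{\tau_ng}(w_n-\tau_n\nabla f(w_n)),& u_n&=y_n+\tau_n(\nabla f(w_n)-\nabla f(y_n)),\\
s_{n+1}&=(1-\eta_n)u_n+\eta_nTu_n.
\end{aligned}$$

*Step 2.* Set
$$\tau_{n+1}=\min\left\{\frac{\lambda q_n\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|},\ \tau_n+p_n\right\},$$
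where a fraction with zero denominator is $+\infty$. Return to Step 1 with $n+1$.

---

The parameters are always assumed to satisfy

(C1) $\sum p_n<\infty$; (C2) $q_n\to1$; (C3) $\eta_n\to\eta\in(0,1-\mu)$; (C4) $\sum\theta_n<\infty$; (C5) $\sum\zeta_n<\infty$.

*Remark 3.1* These are the control conditions of [2], except that (C3) replaces $\bar\eta<\eta_n<1-\mu$. We omit the stopping test, which is met only at a common solution. Our upper bounds do not need the demiclosedness of $I-T$ assumed in [2], and all our examples have that property.

Put $\sigma=1-\eta$, $\bar\tau=\tau_1+\sum p_n$ and $\Lambda_n=\theta_n+\zeta_n(1+\theta_n)$. Then $w_n=s_n+\Lambda_n(s_n-s_{n-1})$ and $\sum\Lambda_n<\infty$. We also write
$$r_n=w_n-y_n,\quad e_n=u_n-y_n,\quad v_n=r_n-e_n,\quad d_n=Tu_n,\quad b_n=\eta_n(u_n-d_n).$$
Thus $u_n=w_n-v_n$ and $s_{n+1}=u_n-b_n$. The next lemma is the part of [2, Claims 1–3] that needs no common solution.

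**Lemma 3.2** *We have $\tau_n\le\bar\tau$, $\tau_n\to\tau>0$, $v_n\in\tau_n\partial F(y_n)$, and $\|e_n\|\le\varrho_n\|r_n\|$ with $\varrho_n\to\lambda$. For $m\in\mathcal H$ and $\tilde z\in Fix(T)$,*

$$\|w_n-m\|^2-\|u_n-m\|^2=\|r_n\|^2-\|e_n\|^2+2\langle v_n,y_n-m\rangle,\tag{3.1}$$

$$\|u_n-m\|^2-\|s_{n+1}-m\|^2=\tfrac{2-\eta_n}{\eta_n}\|b_n\|^2+2\langle b_n,d_n-m\rangle,\tag{3.2}$$

$$\|s_{n+1}-\tilde z\|^2\le\|u_n-\tilde z\|^2-\kappa_n\|b_n\|^2,\qquad\kappa_n:=\tfrac{1-\mu-\eta_n}{\eta_n}.\tag{3.3}$$

*Proof* By induction, $\min\{\tau_1,\lambda/L\}\le\tau_{n+1}\le\tau_n+p_n$. With (C1), this gives the assertions about $\tau_n$. Step 2 gives the bound on $e_n$ with $\varrho_n=\lambda q_n\tau_n/\tau_{n+1}$. The inclusion is the optimality condition for $y_n$. Expanding the squares gives (3.1) and (3.2), while (3.3) follows from (2.1) and Condition 2. □

We begin with general demicontractive mappings. Define
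$$\hat L=\max\{1,\bar\tau L\},\qquad\nu=\frac{1-\lambda^2}{1+(1-2/\hat L)\lambda^2},\qquad\kappa=\frac{1-\mu-\eta}{\eta},\qquad c_1=\frac1{\nu+\kappa}.$$

**Theorem 3.3**

(i) *Every sequence generated by Algorithm 1 satisfies $\limsup\|s_n\|^2/n\le c_1\delta^2$.*

(ii) *Let $p_n\equiv0$ and $\eta_n\equiv\eta$, with $L$, $\mu$ and the other parameters arbitrary. There are a problem in $\mathbb R^3$ with $\delta>0$ and starting points for which $\|s_n\|^2/n\to c_1\delta^2$. The mapping $T$ is Lipschitz continuous, and it is nonexpansive if $\mu=0$.*

*Proof* (i) Take $\tilde x\in\Omega$ and $\tilde z\in Fix(T)$. Cocoercivity of $\nabla f$ gives $\langle e_n,r_n\rangle\ge\|e_n\|^2/\hat L$, so
$$\|v_n\|^2\le\|r_n\|^2+(1-2/\hat L)\|e_n\|^2.$$
The function $t\mapsto(1-t)/(1+(1-2/\hat L)t)$ is nonincreasing on $[0,1)$. For large $n$, let $\nu_n$ be its value at $\varrho_n^2$. Then $\nu_n\to\nu$ and $\|r_n\|^2-\|e_n\|^2\ge\nu_n\|v_n\|^2$. Since $\langle v_n,y_n-\tilde x\rangle\ge0$, identity (3.1) yields
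$$\|u_n-\tilde x\|^2\le\|w_n-\tilde x\|^2-\nu_n\|w_n-u_n\|^2.$$
Apply Lemma 2.4 to this inequality and to (3.3), with $m=(\kappa\tilde x+\nu\tilde z)/(\nu+\kappa)$. We obtain
$$\|s_{n+1}-m\|^2-\|w_n-m\|^2\le\frac{\|\tilde x-m\|^2}{\nu_n}+\frac{\|\tilde z-m\|^2}{\kappa_n}\longrightarrow c_1\|\tilde x-\tilde z\|^2.$$
Now use Lemma 2.5 and take the infimum over $\tilde x$ and $\tilde z$.

(ii) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, using the real inner product, and let $r=1\in\mathbb C$. If $\tau_1L\le1$, put $e=0$. Otherwise choose $e\in\mathbb C$ with $|e|=\lambda$ and $\langle e,r\rangle=\lambda^2/\hat L$. In both cases $v=r-e$ satisfies
$$2\langle e,v\rangle+|v|^2=1-|e|^2=\nu|v|^2.$$
Let $f(x,t)=L\langle x,e\rangle^2/(2\lambda^2)$, and let $g$ be the indicator function of $\{0\}\times\mathbb R$. Then $\Omega=\{0\}\times\mathbb R$ and $\tau_1\nabla f(r,t)=(e,0)$.

Put $z=(\nu+\kappa)v$, $a=e-z$ and $a'=a+(1+\kappa)v$. The preceding identity gives
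$$K:=|a|^2-|a'|^2=(1+\kappa)(\nu+\kappa)|v|^2>0.$$
With $\omega=a'/a$, define
$$N(z+x,t)=\Big(z+\omega x,\ \sqrt{t^2+(1-|\omega|^2)|x|^2}\Big),\qquad T=\frac{N-\mu I}{1-\mu}.$$
The reverse triangle inequality shows that $N$ is nonexpansive. By (2.1), $T$ is $\mu$-demicontractive. Its fixed point set is $\{z\}\times[0,\infty)$, so $\delta=(\nu+\kappa)|v|$. The Mann step is $I+(N-I)/(1+\kappa)$.

Start from $s_0=s_1=(r,0)$. If $w_n=(r,t)$ and $\tau_n=\tau_1$, then $y_n=(0,t)$, $u_n=(e,t)$, $\tau_{n+1}=\tau_1$, and
$$s_{n+1}=(r,\psi(t)),\qquad\psi(t)=t+\frac{\sqrt{t^2+K}-t}{1+\kappa}.$$
On $[0,\infty)$, the function $\psi$ is increasing and $\psi(t)>t$. By induction, $s_n=(r,t_n)$, where $t_n$ is nondecreasing and $t_{n+1}\ge\psi(t_n)$ for $n\ge1$. Hence $t_n\to\infty$. As $t\to\infty$, we have $\psi(t)^2-t^2\to K/(1+\kappa)=c_1\delta^2$. Therefore $\liminf t_n^2/n\ge c_1\delta^2$, and (i) gives the limit. □

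Next let $T=\operatorname{prox}_h$, where $h$ is proper, l.s.c. and convex and attains its minimum, normalized to be $0$. This includes all metric projections. We take $\mu=0$ and note that $Fix(T)=\arg\min h$ and $b_n\in\eta_n\partial h(d_n)$. Put
$$\rho=\frac{\eta}{1-\lambda^2\sigma^2},\qquad c_2=\frac{\lambda^2\eta^2}{1-\lambda^2\sigma^2}.$$

**Theorem 3.4**

(i) *If $T=\operatorname{prox}_h$, then $\limsup\|s_n\|^2/n\le c_2\delta^2$.*

(ii) *Let $p_n\equiv0$, $\eta_n\equiv\eta$ and $c<c_2$, with the other parameters arbitrary. For some $L$ there is a problem in $\ell^2$ in which $T$ is the projection onto a hyperplane and the distance $\delta=1$ is attained. It has one constant run, and another run with*
$$\liminf\|s_n\|^2/n>c,\qquad\|s_{n+1}-s_n\|^2\to c_2.$$

*Proof* Claims 1 and 2 prove (i), and Claims 3 and 4 prove (ii).

Let $\gamma=(1-\lambda^2)\rho\in(0,1)$ and $\phi(y,d)=\tau F(y)+\eta h(d)\ge0$. The function
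$$\Theta(y,d)=\phi(y,d)+\tfrac\gamma2\|d-y\|^2$$
has infimum at most $\gamma\delta^2/2$. Given $\varepsilon\in(0,1)$, choose $(y^\circ,d^\circ)$ with $\Theta(y^\circ,d^\circ)\le\inf\Theta+\varepsilon^2$, and put $x=d^\circ-y^\circ$. Then

$$\phi(y^\circ,d^\circ)+\tfrac\gamma2\|x\|^2\le\tfrac\gamma2\delta^2+\varepsilon^2.\tag{3.4}$$

Write $E_n=1+\|r_n\|^2+\|b_n\|^2$. Constants $C$ below do not depend on $\varepsilon$ or $n$.

*Claim 1.* For all large $n$,
$$\langle v_n,y_n-y^\circ\rangle+\langle b_n,d_n-d^\circ\rangle\ge-\gamma\langle x,e_n-b_n/\eta_n-x\rangle-C\varepsilon E_n.$$

Evaluate $\Theta$ at $(1-\varepsilon)(y^\circ,d^\circ)+\varepsilon(y,d)$ and use the convexity of $\phi$. This gives
$$\phi(y,d)-\phi(y^\circ,d^\circ)\ge-\gamma\langle x,d-y-x\rangle-\varepsilon(1+\|d-y-x\|^2).$$
By the subgradient inequalities, $\tau_n\to\tau$ and $\eta_n\to\eta$, the left side of the claim is eventually at least
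$$(1-\varepsilon)\phi(y_n,d_n)-(1+\varepsilon)\phi(y^\circ,d^\circ).$$
The claim follows from these two estimates, (3.4), and $d_n-y_n=e_n-b_n/\eta_n$.

*Claim 2.* Assertion (i) holds.

Add (3.1) and (3.2) with $m=y^\circ+\gamma x=d^\circ-(1-\gamma)x$, and insert Claim 1. The terms linear in $e_n$ cancel. For large $n$ we get
$$\begin{aligned}
\|w_n-m\|^2-\|s_{n+1}-m\|^2\ge{}&(1-\lambda^2)\|r_n\|^2-2\gamma\langle r_n,x\rangle+2\gamma\|x\|^2\\
&+\frac{2-\eta}\eta\|b_n\|^2+2\,\frac{\eta+\sigma\gamma}\eta\langle b_n,x\rangle-C\varepsilon E_n.
\end{aligned}$$
For small $\varepsilon$, minimize the right side over $r_n$ and $b_n$. Then $\|s_{n+1}-m\|^2-\|w_n-m\|^2$ is at most
$$\left[\frac{\gamma^2}{1-\lambda^2-C\varepsilon}+\frac{(\eta+\sigma\gamma)^2}{1-\sigma^2-C\varepsilon\eta^2}-2\gamma\right]\|x\|^2+C\varepsilon.$$
As $\varepsilon\to0$, the bracket tends to
$$\frac{(1-\lambda^2\sigma^2)\gamma^2}{(1-\lambda^2)(1-\sigma^2)}+\frac{\eta-2\gamma}{1+\sigma}=\frac{\eta-\gamma}{1+\sigma}=c_2.$$
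Lemma 2.5 and (3.4) prove the claim.

For (ii) we work in $\mathbb R\times\ell^2$ and use one new coordinate per step, as in the classical lower bound for subgradient methods [19]. Put $\beta=\lambda^2\sigma\rho>0$. Then

$$\sigma\beta+\eta=\rho,\qquad\beta^2+c_2=\lambda^2\rho^2.\tag{3.5}$$

Let $A=\prod(1+\Lambda_n)$. Choose $t,\varepsilon>0$ with $t^2+\varepsilon^2=c_2$, taking $\varepsilon$ so small that
$$2At\varepsilon\le c_2,\qquad t\varepsilon<\beta\rho,\qquad t>A\varepsilon,\qquad(t-A\varepsilon)^2>c.$$
Define $\xi_0=\xi_1=\varepsilon\mathbf 1_1$ and, for $n\ge1$,
$$a_n=t\mathbf 1_n-\varepsilon\mathbf 1_{n+1},\qquad\hat\xi_n=\xi_n+\Lambda_n(\xi_n-\xi_{n-1}),\qquad\xi_{n+1}=\hat\xi_n-a_n.$$

*Claim 3.* We have $\langle a_j,\hat\xi_j\rangle\ge t\varepsilon$, and $\langle a_j,\hat\xi_n\rangle\le0$ for $n\ne j$. Moreover, $\|\xi_{n+1}\|^2\ge n(t-A\varepsilon)^2$.

Solving the recursion gives
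$$\xi_{n+1}=\xi_1-\sum_{k\le n}A_{k,n}a_k,\qquad\hat\xi_n=\xi_1-\sum_{k<n}A_{k,n}a_k,$$
where $A_{k,n}=\sum_{l=k}^n\Lambda_{k+1}\cdots\Lambda_l\in[1,A]$ and empty products equal $1$. The only nonzero inner products among the $a_k$ are $\|a_k\|^2=c_2$ and $\langle a_k,a_{k+1}\rangle=-t\varepsilon$. Hence $\langle a_j,\hat\xi_n\rangle$ is zero for $n<j$, at least $t\varepsilon$ for $n=j$, and at most $-c_2+2At\varepsilon$ for $n>j$. Each of the first $n$ coordinates of $\xi_{n+1}$ is at most $-t+A\varepsilon$.

*Claim 4.* For a suitable problem, both $s_n=(\rho,\xi_n)$ and $s_n\equiv(\rho,0)$ are runs of Algorithm 1.

Add an index $*$ with $\hat\xi_*=a_*=0$. Put $\phi_*=0$ and $\phi_n=t\varepsilon/2$ for $n\ge1$. For every index $j$, let $Y_j=(0,\hat\xi_j)$ and $W_j=(\rho,\hat\xi_j)$, and prescribe the jets
$$\big(Y_j,\ \phi_j,\ (0,a_j)\big),\qquad\big(W_j,\ \beta\rho/2,\ (\beta,0)\big).$$
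By Claim 3, $B(Y_k,Y_j)\ge t\varepsilon/2$ for $k\ne j$. For all $j$ and $k$,
$$B(W_k,Y_j)\ge\tfrac12(\beta\rho-t\varepsilon),\qquad B(Y_k,W_j)\ge\tfrac12\beta\rho,\qquad B(W_k,W_j)=0.$$
The prescribed gradients are bounded, and they coincide at all the $W_j$. The family is therefore $M$-admissible for some $M$. Take $f_0$ from Lemma 2.3 and set $f=f_0/\tau_1$.

Let $g$ be the indicator function of $\{0\}\times\ell^2$, and let $T$ be the projection onto $\{1\}\times\ell^2$. Since $Y_*=0\in\Omega$, the distance $\delta=1$ is attained. If $w_n=W_j$ and $\tau_n=\tau_1$, then $y_n=Y_j$ and $u_n=(\beta,\hat\xi_j-a_j)$. By (3.5), $s_{n+1}=(\rho,\hat\xi_j-a_j)$ and $\tau_{n+1}=\tau_1$. The claim follows by induction.

Claim 3 now gives the growth in (ii). Finally, $\xi_{n+1}-\xi_n=\Lambda_n(\xi_n-\xi_{n-1})-a_n$ and $\Lambda_n\to0$. These differences are therefore bounded, and their squared norms tend to $c_2$. □

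The last example requires infinite dimension. A related finite-dimensional effect, for finitely many update vectors, is the perceptron boundedness theorem of Block and Levin [20].

**Theorem 3.5**

(i) *If $\dim\mathcal H<\infty$ and $T=\operatorname{prox}_h$, then $\|s_n\|^2=o(n)$.*

(ii) *Let $\theta_n=\zeta_n=0$ and $\eta_n\equiv\eta$. For every positive sequence $\varepsilon_n\to0$, there are such a problem in $\mathbb R^2$ and a run with $\limsup\|s_n\|^2/(n\varepsilon_n)=\infty$.*

*Proof* (i) Translate so that $0\in\Omega$, and fix $\tilde z\in\arg\min h$. All four terms of
$$\chi_n=\|r_n\|^2+\|b_n\|^2+\langle v_n,y_n\rangle+\langle b_n,d_n-\tilde z\rangle$$
are nonnegative. By (3.1) and (3.2), there are $c_0,C_0>0$ such that, for large $n$,

$$\|s_{n+1}\|^2\le\|w_n\|^2+C_0-c_0\chi_n.\tag{3.6}$$

Since $\|s_n\|^2=O(n)$, we have $\|w_n\|^2-\|s_n\|^2=O(n\Lambda_n)$. Kronecker's lemma gives $\sum_{k\le n}k\Lambda_k=o(n)$. Consequently,

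$$\sum_{k\le n}\chi_k=O(n).\tag{3.7}$$

Put $\hat v_n=v_n/\tau_n$ and $\hat b_n=b_n/\eta_n$. The function
$$\Gamma(v,b)=\|v\|^2+\|b\|^2+F^*(v)+h^*(b)-\langle b,\tilde z\rangle$$
is convex, l.s.c., and at least $\|v\|^2+\|b\|^2$. Fenchel's equality gives

$$F(y_n)+h(d_n)+\Gamma(\hat v_n,\hat b_n)\le C\chi_n.\tag{3.8}$$

Let $K$ be the convex cone $\{t(\tau v+\eta b):t\ge0,\ \Gamma(v,b)<\infty\}$. Let $P$ be the orthogonal projection onto the subspace $E=K\cap(-K)$, and put $Q=I-P$.

*Claim 1.* $\|Pw_n\|+\|Ps_{n+1}\|\le C(1+\chi_n)$.

The points $y_n$, $d_n$ and $s_{n+1}$ lie within $C\sqrt{\chi_n}$ of $w_n$. If $\Gamma(v,b)<\infty$, Fenchel's inequality and (3.8) therefore give

$$\max\{\langle v,w_n\rangle,\langle b,w_n\rangle\}\le C_{v,b}(1+\chi_n).\tag{3.9}$$

Thus $\langle z,w_n\rangle\le C_z(1+\chi_n)$ for every $z\in K$. Apply this to the vectors of a basis of $E$ and to their negatives.

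*Claim 2.* $\frac1n\sum_{k\le n}\|Q(v_k+b_k)\|\to0$.

Let $\pi_n$ be the empirical measure of $(\hat v_k,\hat b_k)$, $k\le n$, and put $Z(v,b)=\tau v+\eta b$. By (3.7) and (3.8), the integrals $\int\Gamma\,d\pi_n$ are bounded. The Cauchy–Schwarz inequality then gives
$$\frac1n\sum_{k\le n}\|v_k+b_k-Z(\hat v_k,\hat b_k)\|\to0.$$
The measures $\pi_n$ are tight because the dimension is finite. Let $\pi$ be the weak limit of a subsequence. Then $\int\Gamma\,d\pi<\infty$, and integrals of continuous functions of linear growth converge along that subsequence. Since
$$\sum_{k\le n}(v_k+b_k)=s_1-s_{n+1}+\sum_{k\le n}\Lambda_k(s_k-s_{k-1})=O(\sqrt n),$$
we have $\int Z\,d\pi=0$.

By Jensen's inequality for $\Gamma$, we have $\int_SZ\,d\pi\in K$ for every Borel set $S$. Applying this also to the complement of $S$ shows that $\int_SZ\,d\pi\in E$. Hence $QZ=0$ almost everywhere. This holds for every subsequential limit $\pi$, which proves the claim.

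*Claim 3.* Given $M,\varepsilon>0$, there is $\varepsilon'>0$ such that, for all large $n$,
$$\chi_n\le M\ \text{ and }\ \|Q(v_n+b_n)\|\le\varepsilon'\quad\Longrightarrow\quad\|Qs_{n+1}\|^2\le\|Qw_n\|^2+\varepsilon.$$

Otherwise the conclusion fails along a subsequence with $\chi_n\le M$ and $Q(v_n+b_n)\to0$. By (3.8), we may assume that $(\hat v_n,\hat b_n)\to(v,b)$ with $\Gamma(v,b)<\infty$. Then $v_n+b_n\to z:=\tau v+\eta b\in E$.

Since $y_n\in\partial F^*(\hat v_n)$ and $F^*$ is l.s.c.,
$$\langle\hat v_n-v,y_n\rangle\ge F^*(\hat v_n)-F^*(v)\ge-o(1).$$
Likewise $\langle\hat b_n-b,d_n\rangle\ge-o(1)$. In these inequalities $y_n$ and $d_n$ may be replaced by $w_n$, because the differences are bounded. Therefore
$$\langle v_n+b_n,w_n\rangle\ge\tau_n\langle v,w_n\rangle+\eta_n\langle b,w_n\rangle-o(1).$$
Both inner products on the right are bounded above by (3.9). Their positive combination $\langle z,w_n\rangle=\langle z,Pw_n\rangle$ is bounded by Claim 1, so each of them is bounded. It follows that $\langle v_n+b_n-z,w_n\rangle\ge-o(1)$.

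As $Pw_n$ is bounded and $P(v_n+b_n)\to z$, we obtain $\langle Q(v_n+b_n),w_n\rangle\ge-o(1)$. Hence $\|Qs_{n+1}\|^2\le\|Qw_n\|^2+o(1)$, a contradiction.

*Claim 4.* $\|s_n\|^2=o(n)$.

Fix $R,\varepsilon>0$, and take $\varepsilon'$ from Claim 3 with $M=(C_0+R^2)/c_0$. Define
$$\Phi(x)=\max\{\|Qx\|^2,\ \|x\|^2-R^2\},\qquad\Delta_n=\Phi(s_{n+1})-\Phi(w_n).$$
Since $\|x\|^2-R^2\le\Phi(x)\le\|x\|^2$, inequality (3.6) gives $\Delta_n\le C_0+R^2-c_0\chi_n$. Every large $n$ falls into at least one of four cases.

- If $\chi_n>M$, then $\Delta_n\le0$.
- If $\|Q(v_n+b_n)\|>\varepsilon'$, then $\Delta_n\le C_0+R^2$. These indices have density zero by Claim 2.
- If $\|Ps_{n+1}\|>R$, then $\Phi(s_{n+1})=\|s_{n+1}\|^2-R^2$, so $\Delta_n\le C_0$. These indices have upper density at most $C/R$ by Claim 1 and (3.7).
- Otherwise $\Phi(s_{n+1})=\|Qs_{n+1}\|^2$, and $\Delta_n\le\varepsilon$ by Claim 3.

Also $\Phi(w_n)-\Phi(s_n)=O(n\Lambda_n)$. Summation gives $\limsup\|s_n\|^2/n\le\varepsilon+CC_0/R$. Let $\varepsilon\to0$ and $R\to\infty$.

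(ii) Choose increasing integers $n_k$ with $\varepsilon_{n_k}\le4^{-k}$ and $R_k:=\big((n_k-1)\eta^22^{-k}/12\big)^{1/2}\ge1$. Put
$$\psi(t)=\frac\eta2\sum_{k\ge1}2^{-k}\exp(-t/R_k).$$
Let $f=0$, let $g$ be the indicator function of $\{(a,t):a+\psi(t)\le0\}$, and let $T$ be the projection onto the line $a=1$. Write $s_n=(a_n,t_n)$ and start from $s_1=(\eta,0)$. By induction, the optimality condition for the projection gives
$$t_{n+1}-t_n=(a_n+\psi(t_{n+1}))\,|\psi'(t_{n+1})|,\qquad a_{n+1}=\eta-\sigma\psi(t_{n+1})\ge\eta/2.$$
While $t_{n+1}\le R_k$, each increment is at least $\eta^22^{-k}/(12R_k)=R_k/(n_k-1)$. Thus $t_{n_k}\ge R_k$, and $R_k^2/(n_k\varepsilon_{n_k})\to\infty$. □

The example in Theorem 3.4 has a large Lipschitz constant, which Step 2 does not detect. The next theorem shows that escape persists for arbitrarily small values of $\tau_1L$.

**Theorem 3.6** *Let $\theta_n=\zeta_n=p_n=0$, $\eta_n\equiv\eta$ and $0<\tau_1L\le\lambda$, so that $\tau_n\equiv\tau_1$. There is a problem in $\ell^2$, with $g=0$ and $T$ the projection onto a closed affine subspace, that has one constant run and another run with*
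$$\lim\|s_n\|^2/n>0,\qquad\inf_{n\ge1}\|s_{n+1}-s_n\|>0.$$

*Proof* Put $\alpha=\tau_1L/4$. For $\omega\in\mathbb R$ and $z\in\mathbb C$, write $U=\exp(\mathrm i\omega)$ and define vectors in $\mathbb C^2$ by
$$\mathbf w=(1,z),\quad\mathbf r=\alpha(1-z)(1,-1),\quad\mathbf y=\mathbf w-\mathbf r,\quad\mathbf v=\big(1-U,\ (1-U/\sigma)z\big).$$
Let $J(\omega,z)$ be the Hermitian product of $\mathbf v$ and $\mathbf y$.

*Claim 1.* There are $m>0$ and a continuous function $z(\omega)$ on $[0,m]$ for which $J=m$ and $|\mathbf v|^2\le\alpha m$.

We have $J(0,z)=-\frac\eta\sigma z(\alpha+(1-\alpha)\bar z)$, whose real derivative at $z=0$ is invertible. By the implicit function theorem, $J(\omega,z)=m$ has a smooth solution $z=O(|\omega|+|m|)$ near the origin. Hence $|\mathbf v|=O(m)$ for $0\le\omega\le m$, and every small $m>0$ will do.

Let $\mathcal K=L^2([0,m];\mathbb C^2)$, with normalized Lebesgue measure, regarded as a real Hilbert space. Put $\mathbf w_n=U^n\mathbf w$, and define $\mathbf r_n,\mathbf y_n,\mathbf v_n$ in the same way. For $j\ne k$, let
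$$\gamma_{jk}=1-\frac{\sin(m(j-k))}{m(j-k)},\qquad\gamma_0=\inf_{j\ne k}\gamma_{jk}\in(0,1].$$
Claim 1 gives

$$\langle\mathbf v_j,\mathbf y_j\rangle=m,\qquad\langle\mathbf v_j,\mathbf y_j-\mathbf y_k\rangle=m\gamma_{jk},\qquad\|\mathbf v_j-\mathbf v_k\|^2\le2\alpha m\gamma_{jk}.\tag{3.10}$$

Set $\varepsilon=(\alpha m\gamma_0)^{1/2}$ and $\xi_n=-\varepsilon\sum_{k<n}\mathbf 1_k$. We use three families of jets in $\mathcal K\times\ell^2$, each containing the zero jet.

- $\mathcal J_0$ has no other member.
- $\mathcal J_{1-\alpha}$ also contains $\big((\mathbf y_n,\xi_n),\ m/2,\ (\mathbf v_n,\varepsilon\mathbf 1_n)\big)$ for $n\ge1$.
- $\mathcal J_1$ also contains the jets of the function $(\mathbf x,\xi)\mapsto\frac\alpha2\|\mathbf x^{(1)}-\mathbf x^{(2)}\|^2$ at the points $(\mathbf w_n,\xi_n)$. Their gradients are $(\mathbf r_n,0)$.

*Claim 2.* Each family is $4\alpha$-admissible.

This is clear for $\mathcal J_0$, and for $\mathcal J_1$ it follows from Lemma 2.3. For $\mathcal J_{1-\alpha}$, note that $\langle\mathbf 1_j,\xi_j-\xi_k\rangle\ge0$. By (3.10), two distinct nonzero members satisfy $B\ge m\gamma_{jk}$ and $\|G-G'\|^2\le4\alpha m\gamma_{jk}$. A nonzero member and the zero jet, in either order, satisfy $B=m/2$ and $\|G-G'\|^2\le2\alpha m$. Thus (2.2) holds.

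*Claim 3.* For small $t>0$, the following family in $\mathbb R\times\mathcal K\times\ell^2$ is $4\alpha$-admissible:
$$\Big((a,tX),\ \tfrac\alpha2a^2+t^2\phi,\ (\alpha a,tG)\Big),\qquad a\in\{0,1-\alpha,1\},\quad(X,\phi,G)\in\mathcal J_a.$$

Pairs with the same $a$ are covered by Claim 2. All values $\phi$, gradients $G$ and products $\langle G',X\rangle$ in the three families are uniformly bounded. For $a\ne a'$, the left side of (2.2) minus its right side is therefore $\frac{3\alpha}8(a-a')^2+O(t^2)$, uniformly over all pairs. This is positive for small $t$.

Take $f_0$ from Lemma 2.3, and set $f=f_0/\tau_1$ and $g=0$. Then $\nabla f$ is $L$-Lipschitz and $0\in\Omega$. Define $a_*$ by $\sigma(1-\alpha+\alpha^2)+\eta a_*=1$, and let $T$ be the projection onto
$$\{(a,\mathbf x,\xi):a=a_*,\ \mathbf x^{(2)}=0\}.$$
If $s_n=(1,t\mathbf w_n,t\xi_n)$, then
$$y_n=(1-\alpha,t\mathbf y_n,t\xi_n),\qquad u_n=\big(1-\alpha+\alpha^2,\ t(\mathbf w_n-\mathbf v_n),\ t\xi_{n+1}\big).$$
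Since $\mathbf w-\mathbf v=U(1,z/\sigma)$, the Mann step gives $s_{n+1}=(1,t\mathbf w_{n+1},t\xi_{n+1})$. This run satisfies $\|s_n\|^2/n\to t^2\varepsilon^2$ and $\|s_{n+1}-s_n\|\ge t\varepsilon$. The same computation with the zero jets shows that $(1,0,0)$ is stationary. The space is separable and infinite-dimensional, hence isometric to $\ell^2$. □

*Remark 3.7* The examples extend to larger spaces by adding coordinates on which $f$ and $g$ do not depend and $T$ is the identity. With $L\to\infty$ in Theorem 3.3, Theorems 3.3–3.5 give the table in Section 1.

Replacing $f,g,T$ by $t^2f(\cdot/t)$, $t^2g(\cdot/t)$, $tT(\cdot/t)$ multiplies $\delta$ and the runs by $t$ and preserves $L$. Thus an arbitrarily small positive gap can make the iterates unbounded.

We have not determined the best constant for proximity operators on $\ell^2$ at a fixed value of $\bar\tau L$. Theorems 3.4 and 3.6 place it in $(0,c_2]$.

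## 4 Signal recovery problem

Suppose that a signal is observed through a bounded linear operator $A$, with noisy observation $\bar b$, and let

$$f(x)=\tfrac12\|Ax-\bar b\|^2.\tag{4.1}$$

In the experiment of [2], $g$ is the $\ell_1$ norm on $\mathbb R^N$ and $T$ is the forward-backward operator of the same objective, so a common solution exists. If $T$ comes from a second observation or from an independent constraint, the two solution sets may be disjoint.

*Remark 4.1* If $F$ is coercive, as it is for the LASSO, the iterates stay bounded. Indeed, for $\tilde x\in\Omega$ and large $n$, (3.1), (3.3) and Lemma 2.4 give
$$\|s_{n+1}-\tilde x\|^2\le\|w_n-\tilde x\|^2-(1-\varrho_n^2)\|r_n\|^2-2\tau_nF(y_n)+C.$$
By coercivity, $\|s_{n+1}-\tilde x\|\le\max\{\|w_n-\tilde x\|,R\}$ for some $R$. Boundedness follows from $\prod(1+2\Lambda_n)<\infty$.

For (4.1) and small constant steps, Tseng's step is averaged, and we can also bound consecutive differences. As in [11], we compare the orbit with an approximate fixed point. Lemma 2.4 bounds the norm of that point.

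**Theorem 4.2** *For $1\le i\le l$, let $S_i$ be averaged with modulus $\kappa_i$, and let $\tilde z_i\in Fix(S_i)$. Put $S=S_l\cdots S_1$ and $1/\bar\kappa=\sum1/\kappa_i$. Then, for $x\in\mathcal H$ and $n\ge1$,*
$$\|S^nx-S^{n-1}x\|^2\le\frac{2K}{\sqrt{\bar\kappa n}},\qquad K=\sum_{i=1}^l\frac{\|x-\tilde z_i\|^2}{\kappa_i}.$$

*Proof* Translate so that $x=0$. By the Cauchy–Schwarz inequality, $S$ is averaged with modulus $\bar\kappa$. Lemma 2.4 gives $\|Sy\|^2\le\|y\|^2+K$ for every $y$. Put $\varepsilon=(\bar\kappa n)^{-1/2}$, and let $y$ be the fixed point of the contraction $S/(1+\varepsilon)$. Then $Sy-y=\varepsilon y$ and $2\varepsilon\|y\|^2\le K$.

Let $D_k=S^kx-S^{k-1}x$ and $D_k'=S^ky-S^{k-1}y$. Averagedness gives $\bar\kappa\sum_{k=1}^n\|D_k-D_k'\|^2\le\|y\|^2$, so $\|D_k-D_k'\|\le\varepsilon\|y\|$ for some $k\le n$. Both $\|D_k\|$ and $\|D_k'\|$ are nonincreasing. Hence $\|D_n\|\le2\varepsilon\|y\|$, and $\|D_n\|^2\le2\varepsilon K$. □

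**Corollary 4.3** *Let $f$ be given by (4.1), let $\Omega\ne\emptyset$, and let $T$ be nonexpansive with a fixed point. Suppose that $\theta_n=\zeta_n=p_n=0$, $\eta_n\equiv\eta$ and $\tau_1\|A\|^2\le\lambda$. Then*
$$\|s_{n+1}-s_n\|^2\le\frac2{\sqrt{\sigma n}}\Big(\operatorname{dist}(s_1,\Omega)^2+\frac\eta\sigma\operatorname{dist}(s_1,Fix(T))^2\Big).$$
*For every such choice of parameters, some problem in $\ell^2$ has a run with $\inf_{n\ge1}n^{1/4}\|s_{n+1}-s_n\|>0$. Thus the exponent is optimal both here and in Theorem 4.2.*

*Proof* The step size is constant. Apply Tseng's step to two points, and let $\Delta$ denote differences of the resulting quantities. Monotonicity of $\partial F$ gives
$$\|\Delta w\|^2-\|\Delta u\|^2\ge\|\Delta r\|^2-\|\Delta e\|^2.$$
Since $\Delta e=\tau_1A^*A\,\Delta r$, we have $\langle\Delta e,\Delta r\rangle\ge\|\Delta e\|^2$. The right side is therefore at least $\|\Delta r-\Delta e\|^2=\|\Delta v\|^2$. So Tseng's step is averaged with modulus $1$, and it fixes every point of $\Omega$. The Mann step has modulus $\sigma/\eta$. Theorem 4.2 applies with $\bar\kappa=\sigma$.

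For the lower bound, let $T$ be the right shift on $\ell^2$. The shift is a familiar test mapping for Mann iterations; see [21]. Take $g=0$ and $f(x)=\frac{\lambda}{2\tau_1}(x_1-1)^2$. Tseng's step changes only $x_1$, sending it to $x_1+\vartheta(1-x_1)$ with $\vartheta=\lambda(1-\lambda)$.

Put $u=\vartheta/(1-\sigma(1-\vartheta))$ and $s_1=\sigma u\mathbf 1_1$. Then $s_2-s_1=\eta u\mathbf 1_2$. Since the iteration is affine,
$$s_{n+1}-s_n=\eta u\,(\sigma I+\eta T)^{n-1}\mathbf 1_2.$$
The coordinates of $(\sigma I+\eta T)^{n-1}\mathbf 1_2$ form a binomial distribution with variance at most $n/4$. By Chebyshev's inequality, some set of at most $3\sqrt n$ coordinates carries mass at least $3/4$. The Cauchy–Schwarz inequality gives
$$\|s_{n+1}-s_n\|^2\ge\frac{3\eta^2u^2}{16\sqrt n}.\qquad\square$$
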